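# A series test for pointwise rates in semi-functional partial linear regression when a linear locating function is comparable to the semi-metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the pointwise rate of kNN local linear smoothing can be improved in the semi-functional partial linear model. The covariates and the linear parameter are bounded, the semi-metric comes from a norm, and the regression operator has a bounded Hölder derivative. The locating function is linear and comparable to the semi-metric on the support of the curves.

In an infinite-dimensional Hilbert space the answer is a series test. Let $\rho_n>0$ be nonincreasing. If $\sum n\rho_n^3<\infty$, there is a design for which every estimator has maximal mean squared error at least $c\rho_n$, at every point of the support and for every $n$, even over affine operators. If the series diverges, then for every design and at almost every point the risk of a nearest neighbour estimator is $o(\rho_n)$ along a subsequence. Its weights, local linear or local constant, are selected from the curves alone. Moreover, $n^{-2/3}(\log n)^{-a}$ occurs as the minimax rate on a set of positive probability if and only if $a>1/3$.

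We give the corresponding test in $L^r$, $1<r<\infty$. We also show that some rate $o(n^{-2/3})$ is reached for all designs, in the same subsequence sense, if and only if the space is super-reflexive.

**Mathematics Subject Classification (2020).** 62G08, 62G20, 62R10, 62C20, 46B20

**Keywords.** Functional data analysis, partial linear regression, kNN estimation, local linear estimation, minimax lower bound, martingale cotype

## 1. Introduction

When a scalar response is regressed nonparametrically on a curve, the known rates of convergence are usually expressed through small ball probabilities [14]. This is also the case in the semi-functional partial linear model

$$Y=\mathbf X^T\boldsymbol\beta+m(\xi)+\epsilon ,$$

where $\mathbf X$ is a random vector, $\xi$ a random curve and $m$ an unknown operator. The model was introduced in [1] with kernel weights and treated with $k$ nearest neighbours (kNN) in [21]. Kedir, Benchikh, Naceri and Fetitah [18] use the kNN version [2] of the local linear smoother of [6], which regresses locally on a real *locating function* $\varrho$. For an $\alpha$-Hölder operator, their Theorem 3.2 bounds the error at a point by

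$$O\big(\phi^{-1}(k/n)^\alpha\big)+O\big(\sqrt{\log n/k}\big),\tag{1.1}$$

where $\phi$ is the small ball function. The same bound holds for a local constant fit, so it shows no benefit from local linearity.

Two features of [18] suggest that a large benefit should be available. The locating function used there is a linear score, and assumption (A4) requires $|\varrho|$ to be comparable to the semi-metric. Together they make the curves a one-parameter family. If $\phi(h)\asymp h$ and $\alpha=1$, the balance in (1.1) corresponds, without its logarithm, to a mean squared error $n^{-2/3}$. Local linear fitting on the real line gives $n^{-4/5}$ for smooth functions.

Earlier work does not decide between these rates. Lin and Yao [20] obtain $n^{-4/5}$ when the curves lie on a smooth one-dimensional manifold, but (A4) gives only a Lipschitz graph. Local linear fits with a functional slope are studied in [9, 13]. The lower bounds in [5, 19, 23] use Hölder functions of order at most one, while [22] concerns Gaussian-like designs. Prediction at a fixed curve in the functional linear model is treated in [10] under prescribed decay of the eigenvalues and of the coefficients of that curve.

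The purpose of this article is to determine which pointwise rates are possible under (A4), for a linear locating function, bounded covariates, a bounded parameter and an operator with bounded Hölder derivative. The design is fixed, and no density or small ball condition is imposed. In an infinite-dimensional Hilbert space, we show that the maximal risk $\overline R_n(x)$ of a nearest neighbour estimator satisfies $\sum n\overline R_n(x)^3<\infty$ at almost every $x$. Conversely, every nonincreasing sequence with this summability property bounds the minimax risk from below for some design, even over affine operators. Thus $n^{-2/3}$ can always be improved, but in general not by a power of $n$. For other norms, the possible gain depends on the convexity of the norm.

The analytic idea behind the upper bound is not new. Summability over scales of the deviation of a Lipschitz function from affine functions goes back to Dorronsoro [12] and Jones [17]. Its link with uniform convexity appears in [3, 7, 15], and a version for general measures on curves in [4]. Our contribution is the resulting risk bound for arbitrary designs satisfying (A4), together with matching lower bounds for all estimators.

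Section 2 defines the estimator. Section 3 contains the assumptions and the main results, Section 4 applies them to usual semi-metrics, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The model and its estimation

We observe independent copies $(Y_i,\mathbf X_i,\xi_i)$, $1\le i\le n$, of $(Y,\mathbf X,\xi)$, with

$$Y_i=\mathbf X_i^T\boldsymbol\beta+m(\xi_i)+\epsilon_i,\qquad \mathbf X_i\in\mathbb R^p.\tag{2.1}$$

The curves belong to a real separable Banach space $\mathcal F$, and $d(z,z')=\|z-z'\|$. A semi-norm is reduced to this case by taking the quotient and completing. The locating function is

$$\varrho(z,z')=\tau(z-z'),\qquad \tau\in\mathcal F^*,\quad\|\tau\|=1 .$$

The choices (4.1) and (4.3) of [18] are of this form, with $\mathcal F$ a Hilbert space. We write $\mu$ for the law of $\xi$ and $S$ for its support. The constants $B$ and $\nu$ below are those of Section 3.1.

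We estimate $\boldsymbol\beta$ by differencing, as in [28]. Sort the sample by $\tau(\xi_i)$, breaking ties by index, and pair the observations of ranks $2l-1$ and $2l$. Let $\Delta\mathbf X_l$ and $\Delta Y_l$ be the differences within pair $l$, and put $\mathbf G=\sum_l\Delta\mathbf X_l\Delta\mathbf X_l^T$. Define $\widetilde{\boldsymbol\beta}$ as the projection of $\mathbf G^{-1}\sum_l\Delta\mathbf X_l\Delta Y_l$ onto the centred Euclidean ball of radius $B$, and as $0$ if $\mathbf G$ is singular.

Fix $x\in S$. Let $h_k$ be the distance from $x$ to its $k$th nearest neighbour, $\varrho_i=\varrho(\xi_i,x)$ and $K_i=K(\|\xi_i-x\|/h_k)$. The kNN local linear weights of [2, 18] are

$$w_j=\frac{\sum_i\varrho_i(\varrho_i-\varrho_j)K_iK_j}{\sum_{i,l}\varrho_i(\varrho_i-\varrho_l)K_iK_l}.\tag{2.2}$$

When defined, they satisfy $\sum_jw_j=1$ and $\sum_jw_j\varrho_j=0$. The local constant weights equal $1/k$ on the $k$ nearest neighbours, ties being broken by index.

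Among these weight vectors, of either kind and with $1\le k\le n$, let $\widehat w$ minimize

$$V(w)=\Big\|\sum_jw_j\xi_j-x\Big\|^2+\Big(\sum_j|w_j|\,\|\xi_j-x\|^{1+\nu}\Big)^2+\sum_jw_j^2 .\tag{2.3}$$

The first term is the largest squared bias over linear forms of norm one. Choosing weights by a computable bias bound is a classical device [11, 26], and it does not use the responses. Our estimator is

$$\widehat m_n(x)=\sum_j\widehat w_j\big(Y_j-\mathbf X_j^T\widetilde{\boldsymbol\beta}\big),\quad\text{truncated to }[-1-\|x\|,\,1+\|x\|].\tag{2.4}$$

## 3. Asymptotic properties

### 3.1. Technical assumptions

**(H1)** $S$ is bounded, and for some $L\ge1$ we have $\|z-z'\|\le L|\varrho(z,z')|$ for all $z,z'\in S$.

**(H2)** $|\mathbf X|\le B$ a.s., and $\boldsymbol\Sigma=\mathbb E\operatorname{Var}(\mathbf X\mid\xi)$ is positive definite.

**(H3)** $|\boldsymbol\beta|\le B$, $\mathbb E(\epsilon\mid\mathbf X,\xi)=0$ and $\mathbb E(\epsilon^2\mid\mathbf X,\xi)\le\sigma^2$, where $\sigma>0$.

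**(H4)** $m$ is Fréchet differentiable on $\mathcal F$, with $|m(0)|\le1$, $\|m'(z)\|\le1$ and $\|m'(z)-m'(z')\|\le\|z-z'\|^\nu$, where $0<\nu\le1$.

**(H5)** $K$ is measurable, nonnegative and bounded, vanishes on $(1,\infty)$, and is bounded away from zero on $[0,\kappa]$ for some $\kappa\in(0,1]$.

A *design* is a law of $(\mathbf X,\xi)$ satisfying (H1) and (H2). For a fixed design we consider two risks. The first is

$$\overline R_n(x)=\sup\mathbb E\big(\widehat m_n(x)-m(x)\big)^2,$$

where the supremum is over all $\boldsymbol\beta$, $m$ and error laws satisfying (H3) and (H4). For the second, let $\mathcal A=\{b+\ell:\ |b|\le1,\ \ell\in\mathcal F^*,\ \|\ell\|\le1\}$ and

$$\underline R_n(x)=\inf_{\widetilde m}\ \sup_{m\in\mathcal A}\mathbb E\big(\widetilde m-m(x)\big)^2 .$$

Here $\boldsymbol\beta=0$, the error is $N(0,\sigma^2)$ and independent of $(\mathbf X,\xi)$, and the infimum is over all estimators, which may use the true design. Since $\mathcal A$ satisfies (H4), we have $\underline R_n\le\overline R_n$, and the minimax risk of every intermediate model lies between the two.

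We use the following standard notions and facts; see [8, 25].

- $\mathcal F$ has the *Radon–Nikodým property* if every Lipschitz map $\mathbb R\to\mathcal F$ is differentiable almost everywhere.
- $\mathcal F$ has *martingale cotype* $q\in[2,\infty)$ if there is $C$ such that $\sum_j\mathbb E\|M_{j+1}-M_j\|^q\le C\sup_j\mathbb E\|M_j\|^q$ for all $\mathcal F$-valued martingales.
- $\mathcal F$ is *super-reflexive* if it has an equivalent uniformly convex norm. By Pisier's theorem [24], this holds exactly when it has martingale cotype $q$ for some $q<\infty$.
- $\mathcal F$ *contains $\ell_q^N$ uniformly* if there is $C_0$ such that, for every $N$, some vectors $e_1,\dots,e_N$ satisfy
$$|b|_q\le\Big\|\sum_ib_ie_i\Big\|\le C_0|b|_q\qquad(b\in\mathbb R^N).\tag{3.1}$$
By Dvoretzky's theorem, every infinite-dimensional space does so for $q=2$.

**Comments on the assumptions.** The inequality in (H1) is (A4) of [18], imposed on the support only. On the whole space it would force $\dim\mathcal F=1$. Condition (H4) implies that $m$ is Lipschitz, and (H5) covers the kernels of [18]. No smoothness of $\mathbb E(\mathbf X\mid\xi)$ is needed.

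To control their estimator of $\boldsymbol\beta$, the authors of [18] also require $\sqrt n\log^2n/k\to0$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$. These conditions are incompatible when $\phi(h)\asymp h$ and $\alpha=1$, which is why we use $\widetilde{\boldsymbol\beta}$.

### 3.2. Main results

The first result gives the gain that is available for every design.

**Theorem 3.1.** *Under (H1)–(H5), the following hold for $\mu$-almost every $x$.*

*(i) $\overline R_n(x)=O(n^{-2/3})$.*

*(ii) If $\mathcal F$ has the Radon–Nikodým property, then $\overline R_n(x)=o(n^{-2/3})$.*

*(iii) If $\mathcal F$ has martingale cotype $q$, then*
$$\sum_n\frac1n\big(n^{2/3}\,\overline R_n(x)\big)^{3q/2}<\infty .$$

*If $\tau(\xi)$ has a Lebesgue density, (ii) and (iii) remain true when (2.3) is minimized over the local linear weights (2.2) only, with $\widehat m_n(x)=0$ if none is defined.*

The second result shows that no estimator can guarantee more.

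**Theorem 3.2.** *Let $2\le q<\infty$, let $(\rho_n)$ be positive and nonincreasing, and consider the series*

$$\sum_n\frac1n\big(n^{2/3}\rho_n\big)^{3q/2}.\tag{3.2}$$

*(i) If (3.2) converges and $\mathcal F$ contains $\ell_q^N$ uniformly, there are a design and $c>0$ such that*
$$\underline R_n(x)\ge c\rho_n\qquad\text{for all }n\ge1\text{ and all }x\in S .$$
*For this design $\tau(\xi)$ is uniform on $[0,1]$ and $S$ is a $C^1$ arc. Assumptions (A1) and (A5) of [18] hold at every point of $S$ except its two ends.*

*(ii) If (3.2) diverges and $\mathcal F$ has martingale cotype $q$, then for every design*
$$\liminf_{n\to\infty}\overline R_n(x)/\rho_n=0\qquad\text{for }\mu\text{-almost every }x .$$

**Corollary 3.3.** *Suppose that $\mathcal F$ has martingale cotype $q$ and contains $\ell_q^N$ uniformly, and let $a>0$. There is a design for which*
$$\underline R_n(x)\asymp\overline R_n(x)\asymp n^{-2/3}(\log n)^{-a}$$
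*at every $x$ in a set of positive $\mu$-measure if and only if $a>2/(3q)$.*

The last result applies to every norm.

**Theorem 3.4.** *(i) If $\mathcal F$ is super-reflexive, then for every design*
$$\liminf_{n\to\infty}n^{2/3}(\log\log n)\,\overline R_n(x)=0\qquad\text{for }\mu\text{-almost every }x.$$

*(ii) If $\mathcal F$ is not super-reflexive, then for every positive sequence $\rho_n=o(n^{-2/3})$ there are a design and $c>0$ such that $\underline R_n(x)\ge c\rho_n$ for all $n\ge1$ and all $x\in S$.*

**Remark 3.5.** The lower limits cannot in general be replaced by limits. If $\dim\mathcal F=\infty$ and $0<\rho_n=o(n^{-2/3})$, there is a design with $\limsup_n\underline R_n(x)/\rho_n>0$ at every $x\in S$.

## 4. Application to usual semi-metrics

### 4.1. Three designs with no gain

**Proposition 4.1.** *Let $U$ be uniform on $[0,1]$ and $\xi=\gamma(U)$. In each of the following cases, $\underline R_n(\gamma(t))\ge cn^{-2/3}$ for all $n\ge1$ and $t\in[0,1]$.*

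*(a) $\mathcal F=L^1[0,1]$, $\gamma(t)=\mathbb 1_{[0,t]}$ and $\tau(z)=\int_0^1z$.*

*(b) $\mathcal F=C[0,1]$, $\gamma(t)=|\cdot-\,t|$ and $\tau(z)=z(0)$.*

*(c) $\mathcal F$ is a Hilbert space with an orthonormal system $(e_I)$ indexed by the dyadic intervals, and $\gamma(t)=\sum_{I\ni t}|I|\,e_I$.*

*In (a) and (b), $|\varrho|=d$ on $S$. In (c), $\mathbb P(\|\xi-\gamma(t)\|\le h)\asymp h$ for $0<h\le1$, uniformly in $t$.*

Case (a) describes curves with a single change point, and case (b) curves with a single corner. They show that Theorem 3.1(i) cannot be improved for general norms. Case (c) necessarily violates (H1). It shows that the gain in Hilbert space comes from (A4) and does not follow from the small ball probabilities.

### 4.2. The possible lower rates

Call a positive nonincreasing sequence $(\rho_n)$ a *lower rate* if, for some design, the set where $\liminf_n\underline R_n(x)/\rho_n>0$ is not $\mu$-null.

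For $1<r<\infty$, the space $L^r[0,1]$ has martingale cotype $q=\max(2,r)$ and contains $\ell_q^N$ uniformly [25]. The space $\ell^1$ has the Radon–Nikodým property and is not super-reflexive. Our results therefore describe the lower rates completely in the following cases.

**Table 1.** Lower rates under (H1) and (H2).

| Space | $(\rho_n)$ is a lower rate if and only if |
|---|---|
| Infinite-dimensional Hilbert space, or $L^r$ with $1<r\le2$ | $\sum n\rho_n^3<\infty$ |
| $L^r$ with $2<r<\infty$ | $\sum n^{r-1}\rho_n^{3r/2}<\infty$ |
| $\ell^1$ | $\rho_n=o(n^{-2/3})$ |
| $L^1$ or $C[0,1]$, with $\tau$ as in Proposition 4.1 | $\rho_n=O(n^{-2/3})$ |

The first row covers the derivative semi-metrics of [18], for every order of derivation.

## 5. Concluding remarks

With a linear locating function, (A4) makes the design one-dimensional, but it does not yield the one-dimensional local linear rate. For the semi-metrics of [18], the exponent $2/3$ is optimal among all estimators, even for affine operators and a known design. The remaining improvement is described exactly by $\sum n\rho_n^3<\infty$. When the score has a density, the weights of [18] achieve it with $k$ selected by (2.3).

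Our lower bounds are minimax statements, so the least favourable operator depends on $n$ and $x$. We have not proved a converse to Theorem 3.1(ii). The exact test also remains open for infinite-dimensional super-reflexive spaces that do not satisfy both hypotheses of Corollary 3.3 with the same $q$.

## Appendix A. Proofs section

In the upper bounds, constants may depend on the design, on $x$ and on the constants in the assumptions. They never depend on $n$, $h$, $m$, $\boldsymbol\beta$ or the error law.

**Lemma A.1.** *Under (H1)–(H4), $\mathbb E|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|^2\le C/n$.*

*Proof.* Let $\boldsymbol\Sigma_i=\operatorname{Var}(\mathbf X_i\mid\xi_i)$. Given the curves, the pairs are fixed and independent. At most one observation is unpaired, so
$$\mathbb E(\mathbf G\mid\xi_1,\dots,\xi_n)\succeq\sum_i\boldsymbol\Sigma_i-B^2\mathbf I .$$
The entries of $\mathbf G-\mathbb E(\mathbf G\mid\xi_1,\dots,\xi_n)$ and of $\sum_i\boldsymbol\Sigma_i-n\boldsymbol\Sigma$ are centred, with variance $O(n)$. By Chebyshev's inequality, $\mathbf G\succeq n\boldsymbol\Sigma/2$ outside an event of probability $O(1/n)$. On that exceptional event the error is at most $2B$.

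Suppose that $\mathbf G\succeq n\boldsymbol\Sigma/2$. Before projection, the error is $\mathbf G^{-1}\sum_l\Delta\mathbf X_l(\Delta m_l+\Delta\epsilon_l)$. The sample is sorted and $m$ is 1-Lipschitz, so $\sum_l|\Delta m_l|\le L\operatorname{diam}\tau(S)$, and the first part is $O(1/n)$. Given the covariates, the second part has second moment at most $2\sigma^2\operatorname{tr}\mathbf G^{-1}\le C/n$. Projection does not increase the error. □

For $f:\mathbb R\to\mathcal F$, put
$$\Omega_f(u,h)=\frac1h\ \inf_{A\text{ affine}}\ \sup_{|v-u|\le h}\|f(v)-A(v)\| .$$
The next lemma is a one-dimensional form of the Dorronsoro–Jones estimate [12, 15, 17]. We include a proof for completeness.

**Lemma A.2.** *If $\mathcal F$ has martingale cotype $q$ and $f$ is Lipschitz, then $\sum_{j\ge0}\Omega_f(u,2^{-j})^q<\infty$ for almost every $u$.*

*Proof.* Fix an interval $I_0$ of length one, and let $I,J$ range over its dyadic subintervals. Let $s_I$ be the slope of the chord of $f$ over $I$. Put $d_I=\|s_{I'}-s_I\|$, where $I'$ is either half of $I$. The functions $\sum_{|I|=2^{-j}}s_I\mathbb 1_I$ form a bounded martingale on $I_0$. Hence $\sum_I|I|d_I^q<\infty$.

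Let $|I|\,\varepsilon_I$ be the largest distance on $I$ between $f$ and its chord. The piecewise affine dyadic interpolants converge uniformly to $f$, and halving $J$ changes the interpolant on $J$ by at most $|J|d_J/2$. Therefore
$$\varepsilon_I\le\sum_{i\ge0}2^{-i}\Big(\sum_{J\subset I,\ |J|=2^{-i}|I|}d_J^q\Big)^{1/q}.$$
By Minkowski's inequality,
$$\Big(\sum_I|I|\,\varepsilon_I^q\Big)^{1/q}\le\sum_{i\ge0}2^{-i+i/q}\Big(\sum_J|J|\,d_J^q\Big)^{1/q}<\infty .$$
Thus $\sum_{I\ni u}\varepsilon_I^q<\infty$ for almost every $u\in I_0$.

Apply this to the standard dyadic grid and to its translate by $1/3$. At generation $j\ge0$, endpoints from the two grids are at least $2^{-j}/3$ apart. So $[u-2^{-j-3},u+2^{-j-3}]$ lies in an interval $I$ of generation $j$ of one of the grids, and $\Omega_f(u,2^{-j-3})\le8\varepsilon_I$. □

We now parametrize the design by ranks. By (H1), $\tau$ is a bi-Lipschitz map of $S$ onto a compact subset of $\mathbb R$. Let $Q$ be the quantile function of $\tau(\xi)$, extended outside $(0,1)$ by its limits at $0$ and $1$, and put $\gamma=(\tau|_S)^{-1}\circ Q$. If $U$ is uniform on $(0,1)$, then $\gamma(U)$ has law $\mu$. Moreover,

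$$\tau\circ\gamma=Q,\qquad|Q(v)-Q(u)|\le\|\gamma(v)-\gamma(u)\|\le L|Q(v)-Q(u)| .\tag{A.1}$$

The map $\gamma$ may have jumps. For integers $\lambda\ge1$, define the closed sets
$$F_\lambda=\{u:\ |Q(v)-Q(u)|\le\lambda|v-u|\text{ for all }v\in\mathbb R\}.$$
Since $Q$ is bounded and almost everywhere differentiable, almost every $u$ belongs to some $F_\lambda$.

**Lemma A.3.** *For almost every $u$, the sequence $\Omega_\gamma(u,2^{-j})$, $j\ge0$, is bounded. It tends to zero if $\mathcal F$ has the Radon–Nikodým property, and belongs to $\ell^q$ if $\mathcal F$ has martingale cotype $q$.*

*Proof.* For $u\in F_\lambda$, (A.1) gives $\Omega_\gamma(u,h)\le L\lambda$.

Let $f$ agree with $\gamma$ on $F_\lambda$, interpolate affinely across its bounded complementary intervals, and be continued as a constant on the unbounded ones. Then $f$ is $L\lambda$-Lipschitz. Put $D(v)=\operatorname{dist}(v,F_\lambda)$. Comparison at a nearest point of $F_\lambda$ gives $\|\gamma(v)-f(v)\|\le2L\lambda D(v)$.

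For $u\in F_\lambda$ and $|s|\le h$, since $D\ge0$ and $D(u)=0$,
$$D(u+s)\le D(u+s)+D(u-s)-2D(u)\le4h\,\Omega_D(u,h).$$
Consequently $\Omega_\gamma\le\Omega_f+8L\lambda\,\Omega_D$ on $F_\lambda$. Both terms tend to zero as $h\to0$ wherever $f$ and $D$ are differentiable. The last claim follows from Lemma A.2, applied to $f$ and to the real Lipschitz function $D$. □

**Lemma A.4.** *Assume (H1)–(H5). Let $u\in F_\lambda\cap(0,1)$ and $x=\gamma(u)$. For all $n\ge1$ and $0<h<\min(u,1-u)$,*

$$\overline R_n(x)\le C\,T,\qquad T=h^2\Omega_\gamma(u,h)^2+h^{2+2\nu}+\frac1{nh}.\tag{A.2}$$

*Proof.* We first show that, for a suitable constant $C_1$,

$$\mathbb P\big(V(\widehat w)>C_1T\big)\le C/(nh).\tag{A.3}$$

This concerns only the curves, so we may take $\xi_i=\gamma(U_i)$ with independent uniform $U_i$. Put
$$Z_i=(U_i-u)/h,\qquad\omega=h\,\Omega_\gamma(u,h),\qquad\eta=\kappa/(32L^2).$$
There is an affine map within $2\omega$ of $\gamma$ on $[u-h,u+h]$; if $\omega=0$, then $\gamma$ itself is affine there. Hence there is $y\in\mathcal F$ such that, with $H=\tau(y)$,

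$$\|\gamma(u+zh)-x-zy\|\le4\omega,\qquad|Q(u+zh)-Q(u)-zH|\le4\omega\qquad(|z|\le1).\tag{A.4}$$

Also, $\|\xi_i-x\|\le L\lambda h$ whenever $|Z_i|\le1$.

Consider the four intervals
$$[-1,1],\qquad\big[\tfrac1{8L},\tfrac1{4L}\big],\qquad[\eta/2,\eta],\qquad[-\eta,-\eta/2].$$
The number of $Z_i$ in such an interval $J$ is binomial with mean $nh|J|$. By Chebyshev's inequality, outside an event of probability at most $C/(nh)$, all four counts lie between half and twice their means. Assume that this is so.

*Case 1: $\eta H\le16\omega$.* Then $Q(u+h)-Q(u-h)\le2H+8\omega\le C\omega$. Let $k=\#\{i:|Z_i|\le1\}$, so that $k\ge nh$. By (A.1) and the monotonicity of $Q$, at least $k$ curves lie within distance $\min(C\omega,L\lambda h)$ of $x$. The local constant weights for this $k$ therefore satisfy $V(w)\le C_1T$.

*Case 2: $\eta H>16\omega$.* Then $H>0$, and (A.4) gives
$$|\varrho_i-Z_iH|\le\eta H/4\qquad\text{if }|Z_i|\le1 .$$
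By monotonicity of $Q$, $|\varrho_i|>H/2$ if $|Z_i|>1$. Let $k=\#\{i:\|\xi_i-x\|\le H/2\}$.

A curve with $Z_i\in[1/(8L),1/(4L)]$ has $H/(16L)\le\varrho_i\le H/(2L)$. By (A.1), its distance to $x$ lies in $[H/(16L),H/2]$. Thus
$$H/(16L)\le h_k\le H/2 .$$
In particular, $K_i\ne0$ implies $|\varrho_i|\le H/2$ and $|Z_i|\le1$. If $|Z_i|\le\eta$, then $\|\xi_i-x\|\le2L\eta H\le\kappa h_k$, so $K_i\ge c>0$.

The curves counted in the third interval have $\varrho_i\ge\eta H/4$, and those counted in the fourth have $\varrho_i\le-\eta H/4$. The denominator of (2.2) is therefore
$$\sum_{i<l}(\varrho_i-\varrho_l)^2K_iK_l\ge c\,(nh)^2H^2 .$$
Each numerator is at most $CnhH^2$ in absolute value. Hence
$$|w_j|\le\frac C{nh}\mathbb 1_{\{|Z_j|\le1\}},\qquad\sum_j|w_j|\le C,\qquad\sum_jw_j^2\le\frac C{nh}.$$

By (A.1) and (A.4), $\|y\|\le L(H+4\omega)+4\omega\le3LH$. So, for $|Z_j|\le1$,
$$\Big\|\xi_j-x-\frac{\varrho_j}Hy\Big\|\le4\omega+\frac{4\omega}H\|y\|\le16L\omega .$$
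Since $\sum_jw_j=1$ and $\sum_jw_j\varrho_j=0$, we obtain $\|\sum_jw_j\xi_j-x\|\le C\omega$. Again $V(w)\le C_1T$, which proves (A.3).

The event $\{V(\widehat w)\le C_1T\}$ depends only on the curves. Because of the truncation, its complement contributes at most $C/(nh)$ to the risk. On the event, the error before truncation is
$$\sum_j\widehat w_j\big(m(\xi_j)-m(x)\big)+\sum_j\widehat w_j\epsilon_j-\Big(\sum_j\widehat w_j\mathbf X_j\Big)^T(\widetilde{\boldsymbol\beta}-\boldsymbol\beta).$$
By (H4), $|m(z)-m(x)-m'(x)(z-x)|\le\|z-x\|^{1+\nu}$, so the square of the first term is at most $2V(\widehat w)$. The second term has conditional second moment at most $\sigma^2V(\widehat w)$. By the Cauchy–Schwarz inequality, the square of the third is at most $nB^2C_1T\,|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|^2$, whose expectation is at most $CT$ by Lemma A.1. Truncation does not increase the error, because $|m(x)|\le1+\|x\|$. □

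*Proof (Theorem 3.1).* The points $u\in(0,1)\cap\bigcup_\lambda F_\lambda$ satisfying Lemma A.3 have full measure. Up to a null set, they form a countable union of compact sets on each of which $\gamma$ is continuous. Their image therefore contains a Borel set of $\mu$-measure one.

Fix such a point $u$, and let $x=\gamma(u)$ and $b_j=\Omega_\gamma(u,2^{-j})+2^{-j\nu}>0$. By Lemma A.4, there is $j_0$ such that
$$\overline R_n(x)\le C\big(4^{-j}b_j^2+2^j/n\big)\qquad(j\ge j_0,\ n\ge1).$$
Let $j(n)$ be the least $j\ge j_0$ with $8^j\ge nb_j^2$. It exists because $(b_j)$ is bounded, and it tends to infinity because each $b_j$ is positive. For $n$ so large that $j=j(n)>j_0$,

$$n^2\,\overline R_n(x)^3\le C\,8^j/n\qquad\text{and}\qquad n>N_j:=8^{j-1}/b_{j-1}^2 .\tag{A.5}$$

Thus $n^2\overline R_n(x)^3\le Cb_{j(n)-1}^2$, which proves (i) and (ii). Moreover, (A.5) gives, for each $j>j_0$,
$$\sum_{n:\,j(n)=j}\frac1n\big(n^2\overline R_n(x)^3\big)^{q/2}\le C\,8^{jq/2}\sum_{n>N_j}n^{-1-q/2}\le C\,b_{j-1}^q .$$
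Summing over $j$ proves (iii).

Suppose finally that $\tau(\xi)$ has an absolutely continuous distribution function $F$. Then $F(Q(u))=u$ on $(0,1)$. For almost every $u$, $Q$ is differentiable at $u$ and $F$ is differentiable at $Q(u)$, so $Q'(u)>0$. In (ii) and (iii) we have $\omega=o(h)$, and (A.4) gives $H/h\to Q'(u)$. For small $h$, only Case 2 of Lemma A.4 occurs, so the local constant weights are not needed. □

We turn to the lower bounds. From now on $\xi=\gamma(U)$ for a map $\gamma:[0,1]\to\mathcal F$ that we construct, and $\mathbf X$ has any conditional law satisfying (H2). The dyadic intervals of each generation are taken to partition $[0,1]$.

Given $a_j\ge0$, we say that $\gamma$ *has peaks* $(a_j)$ if there is $c_1>0$ with the following property. For every $j\ge0$ and every dyadic interval $I$ of length $2^{-j}$, some $m\in\mathcal A$ satisfies
$$m\circ\gamma=c_1a_j2^{-j}f_I,\qquad\text{where }\mathbb 1_I\le f_I\le\mathbb 1_{3I}.$$
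Here $3I$ is the concentric interval three times as long.

**Lemma A.5.** *If $\gamma$ has peaks $(a_j)$, there is $c>0$ such that*
$$\underline R_n(\gamma(t))\ge c\min\big(a_j^24^{-j},\,2^j/n\big)\qquad(t\in[0,1],\ j\ge0,\ n\ge1).$$

*Proof.* Take $I\ni t$ of length $2^{-j}$, and let $\delta=\min\{c_1a_j2^{-j},(2^j/n)^{1/2}\}$. Since $\mathcal A$ is convex and symmetric, it contains $\pm m$ with $m\circ\gamma=\delta f_I$. The corresponding laws $P_\pm$ of the sample have Kullback–Leibler divergence
$$\frac{2n}{\sigma^2}\int m^2\,d\mu\le\frac{6n\delta^22^{-j}}{\sigma^2}\le\frac6{\sigma^2}.$$
For every estimator, $(\widetilde m-\delta)^2+(\widetilde m+\delta)^2\ge2\delta^2$. The average of its two risks is thus at least $\delta^2\int\min(dP_+,dP_-)$. We conclude with the inequality $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$ [27, Lemma 2.6]. □

Fix $e_0$ with $\tau(e_0)=1$ and $\|e_0\|\le2$. The next lemma is Mazur's construction of a basic sequence, carried out with blocks.

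**Lemma A.6.** *For $i\ge1$, let $\mathcal E_i$ be a family of finite-dimensional subspaces. Suppose that every closed subspace of finite codimension contains a member of each family. Then there are $E_i\in\mathcal E_i$, contained in $\ker\tau$, with the following property. Every linear form $\ell$ on $E_i$ has an extension to $\mathcal F$ of norm at most $4\|\ell\|$ that vanishes at $e_0$ and on every $E_l$ with $l\ne i$.*

*Proof.* Put $E_0=\mathbb Re_0$. Having chosen $E_0,\dots,E_i$, take a finite set $\Phi_i$ of forms of norm one such that $\|z\|\le2\max_{\varphi\in\Phi_i}|\varphi(z)|$ on $E_0+\dots+E_i$. Choose $E_{i+1}\in\mathcal E_{i+1}$ in the common kernel of $\tau$ and $\Phi_0\cup\dots\cup\Phi_i$.

For a finite sum $z=\sum_lz_l$ with $z_l\in E_l$, we then have $\|\sum_{l\le i}z_l\|\le2\|z\|$, and hence $\|z_i\|\le4\|z\|$. The form $z\mapsto\ell(z_i)$ is therefore well defined, with norm at most $4\|\ell\|$. Extend it by the Hahn–Banach theorem. □

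**Lemma A.7.** *Assume one of the following.*

*(i) $\mathcal F$ contains $\ell_q^N$ uniformly, $a_j\ge0$ and $\sum_ja_j^q<\infty$.*

*(ii) $\mathcal F$ is not super-reflexive, $a_j>0$ and $a_j\to0$.*

*Then there is a $\frac14$-Lipschitz map $\Gamma:[0,1]\to\ker\tau$ such that $\gamma(t)=te_0+\Gamma(t)$ has peaks $(a_j)$. In particular $\tau(\gamma(t))=t$, and (H1) holds with $L=9/4$. In case (i), $\gamma$ is $C^1$.*

*Proof.* Multiplying $(a_j)$ by a constant changes only $c_1$. So we may assume $\sum_ja_j^q\le1$ in (i) and $a_j\le1$ in (ii).

*Case (i).* Every closed subspace of codimension $s<\infty$ contains systems (3.1) of any length, with the same $C_0$. Indeed, split a system of length $N(s+1)$ into $N$ groups of $s+1$ vectors. In the span of each group, choose a vector of the subspace whose coefficients have $\ell_q$ norm one.

Partition the nonnegative integers into consecutive finite sets $\mathcal G_1,\mathcal G_2,\dots$ with $(\sum_{j\in\mathcal G_i}a_j^q)^{1/q}\le2^{1-i}$. Apply Lemma A.6 so that $E_i$ is spanned by a system (3.1), denoted $e_{j,l}$ for $j\in\mathcal G_i$ and $0\le l<2^j$.

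Take a $C^2$ function $\psi$ with $\mathbb 1_{[0,1]}\le\psi\le\mathbb 1_{(-1,2)}$ and $|\psi'|\le2$. Define

$$\Gamma_j(t)=2^{-j}\sum_{l=0}^{2^j-1}\psi(2^jt-l)\,e_{j,l},\qquad\Gamma=\frac1{48C_0}\sum_{j\ge0}a_j\Gamma_j .\tag{A.6}$$

At each $t$, at most three values of $l$ contribute to $\Gamma_j$ or to its derivatives. By (3.1),
$$\Big\|\sum_{j\in\mathcal G_i}a_j\Gamma_j'(t)\Big\|\le6C_0\,2^{1-i}.$$
Hence $\Gamma$ is $C^1$ and $\|\Gamma'\|\le1/4$. The coordinate form of $e_{j,l}$ has norm at most one on $E_i$. If $\ell$ is its extension from Lemma A.6, then $\ell/4\in\mathcal A$ and
$$\tfrac14\ell(\gamma(t))=\frac{a_j2^{-j}}{192\,C_0}\,\psi(2^jt-l).$$
These are the required peaks.

*Case (ii).* We use the following theorem of James [16]; see also [25]. If a Banach space is not super-reflexive, then for every $N$ there are vectors $y_1,\dots,y_N$ and forms $y_1^*,\dots,y_N^*$, all of norm at most one, such that $y_r^*(y_s)=\frac12\mathbb 1_{\{r\le s\}}$. This applies to every closed subspace of $\mathcal F$ of finite codimension, since adding a finite-dimensional summand preserves super-reflexivity.

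The sets $\mathcal G_i=\{j:2^{-i}<a_j\le2^{1-i}\}$, $i\ge1$, are finite. Let $N_i$ be a power of two with $N_i\ge2^j$ for all $j\in\mathcal G_i$. Apply Lemma A.6 so that $E_i$ is spanned by a James system of length $N_i$. Using that system, put
$$\Lambda_i(t)=\int_0^ty_{\lceil N_is\rceil}\,ds,\qquad\Gamma=\frac14\sum_{i\ge1}2^{-i}\Lambda_i .$$
Then $\Gamma$ is $\frac14$-Lipschitz.

Set $y^*_{N_i+1}=0$. For $J=[(r-1)/N_i,(s-1)/N_i]$ with $1\le r<s\le N_i+1$, the form $2(y_r^*-y_s^*)$ has norm at most 4 and takes the value $|J\cap[0,t]|$ at $\Lambda_i(t)$. For a dyadic interval $I$ of length $2^{-j}$, with left and right neighbours $I_-$ and $I_+$, define

$$2^{-j}f_I(t)=|I_-\cap[0,t]|-|I_+\cap[0,t]| .\tag{A.7}$$

The first term is replaced by $2^{-j}$ if $I$ is the first interval of its generation, and the second is omitted if $I$ is the last. Then $\mathbb 1_I\le f_I\le\mathbb 1_{3I}$.

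If $j\in\mathcal G_i$, it follows that $2^{-j}f_I=\ell\circ\Lambda_i+b$, where $\|\ell\|\le8$ on $E_i$ and $0\le b\le1$. Extend $\ell$ by Lemma A.6. The operator $m=(\ell+2^{-i-2}b)/32$ belongs to $\mathcal A$, and $m\circ\gamma=2^{-i-7}2^{-j}f_I$. Since $2^{-i}\ge a_j/2$, scaling $m$ down gives peaks with $c_1=2^{-8}$. □

*Proof (Theorem 3.2).* Part (ii) follows from Theorem 3.1(iii). Indeed, if $\overline R_n(x)\ge c\rho_n$ for all large $n$, the series in that theorem diverges.

For part (i), replace $\rho_n$ by $\max(\rho_n,1/n)$. This preserves monotonicity and the convergence of (3.2). Grouping the terms of (3.2) dyadically gives $\sum_i(2^i\rho_{2^i}^{3/2})^q<\infty$.

For $i\ge0$, let $j_i\ge0$ be the least integer with $2^{j_i}\ge2^i\rho_{2^i}$, and put
$$\alpha_i=2^{j_i}\rho_{2^i}^{1/2}\le2^{i+1}\rho_{2^i}^{3/2},\qquad a_j=\sup\{\alpha_i:j_i=j\},$$
with $\sup\emptyset=0$. Then $\sum_ja_j^q\le\sum_i\alpha_i^q<\infty$. Take $\gamma$ from Lemma A.7(i). If $2^i\le n<2^{i+1}$ and $j=j_i$, then
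$$a_j^24^{-j}\ge\rho_{2^i}\ge\rho_n,\qquad2^j/n\ge\rho_{2^i}/2\ge\rho_n/2 .$$
Lemma A.5 gives the lower bound on $S=\gamma([0,1])$.

It remains to check (A1) and (A5) of [18] at $x=\gamma(t)$, $0<t<1$. They require that $\mu(B(x,h))$ be continuous and strictly increasing near $h=0$, with value $0$ there, and that
$$h\int_{B(x,h)}\varrho(z,x)\,d\mu(z)=o\Big(\int_{B(x,h)}\varrho(z,x)^2\,d\mu(z)\Big).$$
Let $t<s<s'\le1$, and let $\varphi$ be a norming form of $\gamma(s)-x$. Since $\|\gamma(s)-x\|\ge s-t$ and $\Gamma$ is $\frac14$-Lipschitz, $\varphi(e_0)\ge3/4$. Applying $\varphi$ to $\gamma(s')-x$ gives
$$\|\gamma(s')-x\|\ge\|\gamma(s)-x\|+(s'-s)/2 .$$
The same argument applies to the left of $t$. For small $h$, therefore, $\gamma^{-1}(B(x,h))=[t-u_h,t+v_h]$, where $u_h$ and $v_h$ are continuous and strictly increasing. Both are asymptotic to $h/\|\gamma'(t)\|$. The two integrals equal $(v_h^2-u_h^2)/2=o(h^2)$ and $(v_h^3+u_h^3)/3\asymp h^3$, as required. □

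*Proof (Corollary 3.3).* If $a\le2/(3q)$, the series $\sum n^{-1}(\log n)^{-3qa/2}$ diverges, and Theorem 3.1(iii) excludes such a design.

If $a>2/(3q)$, then $a_j=(1+j)^{-3a/2}$ belongs to $\ell^q$. Take $\gamma$ from Lemma A.7(i). In (A.6), $\|\Gamma_i\|\le C2^{-i}$ and $\|\Gamma_i''\|\le C2^i$. Use the first bound for $i\ge j$ and Taylor's formula for $i<j$. For $0<t<1$ and large $j$, this gives
$$\Omega_\gamma(t,2^{-j})\le C\sum_{i\ge0}a_i2^{-|i-j|}\le Ca_j .$$
Here $Q(u)=u$ on $[0,1]$, so Lemma A.4 applies at $t$. Choose $j$ with $2^j\asymp n^{1/3}(\log n)^{-a}$. Then
$$a_j^24^{-j}\asymp2^j/n\asymp n^{-2/3}(\log n)^{-a},$$
and $2^{-j(2+2\nu)}$ is of smaller order. Lemmas A.4 and A.5 give matching bounds at $\gamma(t)$. □

*Proof (Theorem 3.4 and Remark 3.5).* Part (i) follows from Pisier's theorem and Theorem 3.1(iii), because $\sum n^{-1}(\log\log n)^{-3q/2}$ diverges for every $q$.

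For part (ii), write $\rho_n=\delta_nn^{-2/3}$. Replacing $\delta_n$ by $\sup_{l\ge n}\delta_l$ and dividing by a constant, we may assume that $\delta_n\le1$ and that $(\delta_n)$ is nonincreasing. Apply Lemma A.7(ii) with $a_j=\delta_{8^j}^{1/2}$. For $8^j\le n<8^{j+1}$ we have $a_j^24^{-j}\ge\rho_n$ and $2^j/n\ge\rho_n/2$, so Lemma A.5 gives the result.

For Remark 3.5, keep $a_j=\delta_{8^j}^{1/2}$ on an infinite set of indices so sparse that $\sum a_j^2<\infty$, and put $a_j=0$ elsewhere. By Dvoretzky's theorem, Lemma A.7(i) applies with $q=2$. Use Lemma A.5 with $n=8^j$ along the retained indices. □

*Proof (Proposition 4.1).* In (a) and (b), $\tau(\gamma(t))=t$ and $\|\gamma(s)-\gamma(t)\|=|s-t|$. For $J=[v,w]\subset[0,1]$, the function $t\mapsto|J\cap[0,t]|$ equals $m_J\circ\gamma$, where
$$m_J(z)=\int_Jz\quad\text{in (a)},\qquad m_J(z)=\tfrac12\big(z(v)-z(w)+w-v\big)\quad\text{in (b)}.$$
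Both operators belong to $\mathcal A$. By (A.7), $\gamma$ has peaks $a_j=1$, with $c_1=1/2$.

In (c), $\langle e_I,\gamma(t)\rangle=|I|\,\mathbb 1_I(t)$, so $\gamma$ again has peaks $a_j=1$. If the smallest dyadic interval containing $s$ and $t$ has length $2^{-j}$, then $\|\gamma(s)-\gamma(t)\|^2=\frac23\,4^{-j}$. This gives the small ball estimate.

In all three cases, Lemma A.5 with $2^j\asymp n^{1/3}$ completes the proof. □
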